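\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Norm}[1]{\lVert #1\rVert}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Private Review in Repeated Games:\\ The Exact Rate of Convergence to Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When long-run partners observe each other only through noise, part of their surplus is lost to false alarms. Keeping evaluations private can reduce this loss, but the resulting equilibria are not recursive, and only the order of magnitude of their loss was known. We determine the loss to first order. Treating discounted play as a family of budgeted contracts, and hence of hypothesis tests, we prove that near a vertex of the feasible set, the mediated equilibrium payoff set has an explicit limit at scale $\sqrt{(1-\delta)/(2\ln\frac1{1-\delta})}$. The limit is described by a linear program over measures on a Euclidean ball, which we solve in closed form for dismissal contracts and for the prisoner's dilemma. We then answer a question of H\"orner and Takahashi: under public monitoring, and with no mediator, private strategies can converge to efficiency strictly faster than public ones. Under the rank conditions of the classical folk theorem, they can even improve the power of $1-\delta$.
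\end{abstract}

\section{Introduction}

Many economic relationships rest on effort that no party can verify. Consider two firms that maintain a shared product, each seeing only noisy measurements of the other's work. Bad measurements must have consequences, or else both firms will shirk. But bad measurements also occur when both firms work, and so some surplus is wasted. The folk theorem \cite{FLM} says that this waste vanishes as the discount factor $\delta$ tends to one. To compare different ways of organizing the relationship, one needs to know how fast it vanishes.

H\"orner and Takahashi \cite{HT} answered this for \emph{perfect public equilibria}, in which behavior depends only on commonly observed signals. Under rank conditions, the rate at strictly individually rational payoffs is $(1-\delta)^{1/2}$. They left open whether \emph{private strategies} can converge faster. Sugaya and Wolitzky \cite{SW25} approached the question through the \emph{blind game}, in which a mediator sees all signals and the players see none. They showed that under pairwise identification, even a mediator cannot improve the power $1/2$. Two problems remain. The first is to find what the best private review actually achieves, beyond its order of magnitude. The second is whether the players can gain anything in rate on their own, when all signals are public. The usual tool for such problems, the recursive method of \cite{APS}, applies to neither.

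Our starting point is an observation of Saig, Talgam-Cohen and Rosenfeld \cite{STR}, made in the context of delegated machine learning: a contract with bounded payments is a randomized hypothesis test, so its strength is governed by the Neyman--Pearson lemma. A repeated game has a built-in budget, because the discounted share of time spent at any action profile lies in $[0,1]$. Every equilibrium therefore defines a family of tests, however complicated its strategies are. A nearly efficient equilibrium is one whose tests rarely fire, and such tests have a simple limiting description.

Our main result uses this description to compute the limit of the blind game's equilibrium payoff set near a vertex, at the scale
\begin{equation}\label{eq:eps}
\eps=\eps(\delta)=\sqrt{\frac{1-\delta}{2\ln\frac{1}{1-\delta}}}.
\end{equation}
It covers finite games with any number of players, and gives the exact leading constant of the loss for all welfare weights that single out the vertex. For a single agent, the constant is a cost gap divided by a $\chi$-distance. This parallels the cost gap divided by total variation distance that gives the minimal budget in \cite{STR}.

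We then remove the mediator. We give two public-monitoring games in which the best private-strategy equilibrium loses $\Theta(\eps)$. In the first, every pure profile has pairwise full rank, and public equilibria lose $\Omega((1-\delta)^{1/2})$. In the second, the folk theorem of \cite{FLM} still applies, yet public equilibria lose $\Omega((1-\delta)^{1/4})$.

\subsection{Related work}

The closest work is \cite{SW25}, together with \cite{SW23}, from which we take the blind game and the use of occupation measures and $\chi^2$-divergence to bound incentives. To our knowledge, the logarithmic correction in \eqref{eq:eps}, and the observation that a mediated review can exploit it in a prisoner's dilemma, are also due to Sugaya and Wolitzky. We claim no priority for the order of $\eps$. Our contributions are the limit set and its constants, their attainment in general finite games, and the separations without a mediator.

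Review strategies go back to Radner \cite{Radner}, the value of delaying information to Abreu, Milgrom and Pearce \cite{AMP}, and incentives based on rare events to Mirrlees \cite{Mirrlees}. Fuchs \cite{Fuchs} reduces relational contracting with private evaluations to the design of a dismissal rule, and shows that the loss tends to zero. Corollary~\ref{cor:fire} gives the leading term for the optimal rule. In static agency with many samples, convergence rates are studied in \cite{FII,LWML}; the latter finds a rate of $1/\sqrt{n\log n}$ for binary contracts.

Kandori and Obara \cite{KO} show that private strategies can outperform public ones. We ask instead about rates, in games where public equilibria are already asymptotically efficient. Our unmediated construction places a new test inside the belief-free review scheme of Matsushima \cite{Matsushima}, which builds on \cite{EV}. The idea of using one's own random actions to create private information appears in \cite{Lehrer,KO}.

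\section{Problem Setup}

There are $n$ players with finite action sets $A_i$ and payoffs $u:A\to\R^n$, where $A=\prod_iA_i$. A profile $a$ generates a signal $y$ from a finite set $Y$, with probability $p(y\mid a)>0$. The game is played in periods $t=0,1,\dots$, and payoffs are $(1-\delta)\sum_t\delta^tu(a_t)$. Let $\cF$ be the convex hull of $u(A)$.

\paragraph{Who sees the signals.}
Under \emph{public monitoring}, each player sees the signals and his own actions. In a perfect public equilibrium (PPE), play depends only on past signals and public randomization. A private strategy may also depend on the player's own past actions.

In the \emph{blind game}, a mediator commits to a rule that draws a recommended profile in each period, given past recommendations and signals. Each player sees only his own recommendations and actions. Let $E(\delta)$ be the set of payoffs of rules under which obedience is a Nash equilibrium. If each player instead observes some function of $y$, every Nash equilibrium payoff still lies in $E(\delta)$: the mediator can simulate the strategies, and any deviation from its advice was already available in the original game.

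\paragraph{The target.}
Fix a profile $a^*$, and write $v^*=u(a^*)$, $p^*=p(\cdot\mid a^*)$ and $z(a)=u(a)-v^*$. We assume:
\begin{itemize}
\item[(A1)] $v^*$ is a vertex of $\cF$, and no other profile has payoff $v^*$.
\item[(A2)] Deviations are detectable: for every $i$, the distribution $p^*$ is not a convex combination of the distributions $p(\cdot\mid b,a^*_{-i})$ with $b\ne a_i^*$.
\item[(A3)] $\cF$ has nonempty interior and contains a point strictly below $v^*$ in every coordinate. Every point of $\cF$ in some neighborhood of $v^*$ is a limit of points of $E(\delta)$ as $\delta\to1$.
\end{itemize}
The last requirement says that the folk theorem holds near $v^*$, and it has standard sufficient conditions. A profile has \emph{individual full rank} if, for each player, the signal distributions induced by his actions are linearly independent. It has \emph{pairwise full rank} for $i,j$ if the distributions of these two players together have rank $|A_i|+|A_j|-1$. Suppose that every pure profile has individual full rank, and that each pair of players has pairwise full rank at some profile. Then every interior point of the feasible and individually rational set is a PPE payoff for all large $\delta$ \cite[Thm.~6.2]{FLM}. Under these conditions, (A2) and (A3) hold whenever $\cF$ has nonempty interior and $v^*$ strictly dominates a stage Nash payoff.

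\subsection{Equilibria as hypothesis tests}

For $a\neq a^*$, let $\mu_a=(1-\delta)\sum_t\delta^t\ind{a_t=a}$, where $a_t$ is the recommended profile. The equilibrium payoff satisfies
\begin{equation}\label{eq:occ}
v-v^*=\sum_{a\ne a^*}\E[\mu_a]\,z(a).
\end{equation}
Since $\mu_a\in[0,1]$, we may read it as a test of the hypothesis that everyone obeys. The test has size $\E\mu_a$, and pays the vector $z(a)$ when it fires.

To describe what a test looks for, let $\cH$ be the space of functions $\theta:Y\to\R$ with mean zero under $p^*$, with inner product $\ip{\theta}{\theta'}=\sum_yp^*(y)\theta(y)\theta'(y)$. Let $\Ball$ be its closed unit ball. A deviation $b\ne a_i^*$ has \emph{score} and \emph{gain}
\[
\xi_{i,b}=\frac{p(\cdot\mid b,a^*_{-i})}{p^*}-1\in\cH,\qquad g_{i,b}=u_i(b,a^*_{-i})-v_i^*.
\]
For a nonnegative vector $s=(s_b)_{b\ne a_i^*}$ of \emph{intensities}, put $\xi_i(s)=\sum_bs_b\xi_{i,b}$, $g_i(s)=\sum_bs_bg_{i,b}$ and $|s|=\sum_bs_b$.

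\subsection{The limit design problem}

\begin{definition}[Limit contract]\label{def:K}
A limit contract is a family $\nu=(\nu_a)_{a\ne a^*}$ of finite nonnegative Borel measures on $\Ball$. It is incentive compatible if for every player $i$ and every $s\ge0$,
\begin{equation}\label{eq:IC}
\sum_{a\ne a^*}z_i(a)\int_\Ball\big(e^{\ip{\theta}{\xi_i(s)}}-1\big)\,d\nu_a(\theta)+g_i(s)\le0. \tag{IC}
\end{equation}
Its value is $\sum_a\nu_a(\Ball)z(a)$. We denote by $K\subseteq\R^n$ the set of values of incentive compatible limit contracts.
\end{definition}

The constraints and the value are linear in $\nu$, and depend only on the stage game.

\section{Optimal Private Review}

Table~\ref{tab} summarizes the results of this section and the next.

\begin{table}[h]
\centering
\caption{Efficiency loss as $\delta\to1$, with $\eps$ as in \eqref{eq:eps}.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
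Setting & Best loss & PPE loss & Result\\
\midrule
Blind game, (A1)--(A3) & $(C_\lambda+o(1))\,\eps$ & & Thm.~\ref{thm:main}\\
Dismissal contracts & constant in closed form & & Cor.~\ref{cor:fire}\\
Blind prisoner's dilemma & constant in closed form & & Cor.~\ref{cor:pd}\\
Private strategies, game $\Gamma_1$ & $\Theta(\eps)$ & $\Omega((1-\delta)^{1/2})$ & Thm.~\ref{thm:private}\\
Private strategies, game $\Gamma_2$ & $\Theta(\eps)$ & $\Omega((1-\delta)^{1/4})$ & Thm.~\ref{thm:private}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The limit payoff set}

\begin{theorem}[Limit set]\label{thm:main}
Under (A1)--(A3), the set $K$ is nonempty, and $(E(\delta)-v^*)/\eps$ converges to $K$ in the following sense.
\begin{itemize}
\item[(i)] If $v(\delta)\in E(\delta)$ and $(v(\delta)-v^*)/\eps\to x$ along a sequence $\delta\to1$, then $x\in K$. This part requires only (A1).
\item[(ii)] For every $x\in K$ there are $v(\delta)\in E(\delta)$ with $(v(\delta)-v^*)/\eps\to x$ as $\delta\to1$.
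\end{itemize}
Consequently, if $v^*$ is the unique maximizer of $\lambda\cdot v$ over $\cF$, then
\[
\lambda\cdot v^*-\sup_{v\in E(\delta)}\lambda\cdot v=(C_\lambda+o(1))\,\eps,\qquad C_\lambda=\min_{x\in K}(-\lambda\cdot x),
\]
and $C_\lambda>0$ unless $a^*$ is a stage Nash equilibrium.
\end{theorem}

The proof is in Appendix~\ref{app:main}. To interpret the result, think of $\theta$ as the normalized evidence on which a test fires. The Neyman--Pearson principle limits how extreme this evidence can be for a test of size about $\eps$, and the limit is the boundary of $\Ball$. A player who deviates in a fraction of order $\eps|s|$ of the periods gains $\eps g_i(s)$. He also multiplies the probability of evidence $\theta$ by $e^{\ip{\theta}{\xi_i(s)}}$. Comparing these two effects gives \eqref{eq:IC}. For the converse, the mediator runs a long review with finitely many Gaussian-shaped tests, and one additional test against gross deviations.

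\paragraph{Why single deviations are not enough.}
Deviating in a single period corresponds to the derivative of \eqref{eq:IC} at $s=0$. A contract that only rewards player $i$ can satisfy these linearized constraints. It cannot satisfy \eqref{eq:IC} if some $g_{i,b}$ is positive, because the integral term is then bounded below while the gain is unbounded.

\subsection{Closed forms}

\paragraph{Dismissal contracts.}
Consider a single agent whose flow utility is $r>0$ under the target action, $r+g_b$ under another action $b$, and zero after dismissal. The principal privately observes the signals, gives no feedback, and commits to a randomized dismissal rule. The rule must make it optimal to take the target action in every period of employment. Its loss is $r\,\E\delta^\tau$, where $\tau$ is the first period without employment. With two actions and two signals, this is the dismissal problem of \cite{Fuchs}.

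\begin{corollary}[Optimal dismissal]\label{cor:fire}
Suppose that (A2) holds and some $g_b$ is positive. The infimum loss is $(C+o(1))\eps$, where
\[
C=\max_{\sigma}\frac{\sum_b\sigma_bg_b}{\sqrt{\chi^2(p_\sigma\,\|\,p^*)}}.
\]
Here $\sigma$ ranges over mixtures of non-target actions, $p_\sigma$ is the induced signal distribution, and $\chi^2(p_\sigma\|p^*)=\sum_y(p_\sigma(y)-p^*(y))^2/p^*(y)$.
\end{corollary}

If effort costs $c$ and raises the success probability from $q$ to $p$, then $C=c\sqrt{p(1-p)}/(p-q)$. The constant does not depend on the agent's stake $r$.

\paragraph{Prisoner's dilemma.}
Let mutual cooperation pay $(1,1)$ and mutual defection pay $(0,0)$. A lone defector gets $1+g$ and his opponent gets $1-h$, where $0<g<h$ and $h>1$. The signal has two independent components, one depending on each player's action. For each component, let $\chi^2>0$ be the divergence of its law under defection from its law under cooperation.

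\begin{corollary}[Prisoner's dilemma]\label{cor:pd}
The supremum of the total payoff in the blind game is
\[
2-\Big(\frac{2g(h-g)}{\chi\sqrt{g^2+h^2}}+o(1)\Big)\eps .
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:closed}.

\section{Private Strategies without a Mediator}

We now return to public monitoring. Each of two players chooses an effort $e_i\in\{C,D\}$ and a \emph{key} $k_i\in\{\pm1\}$. Writing $j$ for the opponent of $i$, payoffs are
\[
u_i=2\cdot\ind{e_j=C}-\ind{e_i=C}.
\]
Let $N$ be the number of players who choose $C$. Nature draws independent signs $\omega_1,\omega_2,x_1,x_2$. The mean of $\omega_i$ is $1/2$ if $e_i=C$ and $-1/2$ otherwise, and the mean of each $x_i$ is $(1+N)/4$. The two games differ only in their public signal:
\[
\Gamma_1:\ (\omega_1,\ \omega_2,\ k_1x_1,\ k_2x_2),\qquad\qquad \Gamma_2:\ (\omega_1+\omega_2,\ k_1x_1,\ k_2x_2).
\]
The loss of a payoff vector $v$ is $\ell(v)=2-v_1-v_2$.

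\begin{theorem}[Private strategies converge faster]\label{thm:private}
Both games have full support and satisfy the rank conditions of \cite[Thm.~6.2]{FLM}. In $\Gamma_1$, every pure profile has pairwise full rank. As $\delta\to1$:
\begin{itemize}
\item[(i)] In both games, the infimum loss over sequential equilibria is $\Theta(\eps)$.
\item[(ii)] Every PPE has loss $\Omega((1-\delta)^{1/2})$ in $\Gamma_1$, and $\Omega((1-\delta)^{1/4})$ in $\Gamma_2$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:private}. A player who randomizes his key can read $x_i$ from the public signal, while his opponent cannot. Each player can therefore review the other in private.

The PPE bound for $\Gamma_1$ is of the kind established in \cite{HT}; here it is a step toward the bound for $\Gamma_2$. In $\Gamma_2$, the two players' defections from mutual cooperation are statistically indistinguishable. This game shows that the pairwise identification condition of \cite{SW25} cannot be replaced by the hypotheses of the folk theorem.

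\section{Discussion}

The equilibria of the blind game have no tractable recursive description, but near a vertex their payoffs are described by a static problem about tests. Our analysis is limited to finite games with full support, and to vertices generated by a single profile. On faces of higher dimension, some movements of payoff cost nothing, and the scale may be different. The games of Theorem~\ref{thm:private} use payoff-irrelevant keys. We do not know whether private strategies improve the rate in generic public-monitoring games, or whether they can attain the mediator's constant.

\appendix

\section{The limit payoff set -- deferred proofs}\label{app:main}

\paragraph{Notation.}
Limits are taken as $\delta\to1$. Implied constants may depend on the stage game and on objects fixed before $\delta$. Define
\[
\kappa_t=\frac{(1-\delta)\delta^t}{\eps},\qquad L=\frac12\sum_{t\ge0}\kappa_t^2=\frac{1}{1+\delta}\ln\frac1{1-\delta}.
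\]
Then $e^{-L}=\eps^{1+o(1)}$, $\kappa_0=\Theta(\eps L)$ and $\kappa_0^2=\Theta((1-\delta)L)$.

Let $d=\dim\cH$, and define $\psi(y)\in\cH$ by $\ip{\theta}{\psi(y)}=\theta(y)$ for all $\theta\in\cH$. Under $p^*$, the vector $\psi(y)$ has mean zero and identity covariance. Under deviation $b$ of player $i$, its mean is $\xi_{i,b}$. The \emph{evidence} after period $t$ is
\[
X_t=\sum_{t'\le t}\kappa_{t'}\ind{a_{t'}=a^*}\,\psi(y_{t'}).
\]

\begin{lemma}[Extreme evidence is rare]\label{lem:tail}
Fix $0<\rho<\rho'$. Under obedience to any rule, $\PP(\sup_t\Norm{X_t}\ge2\rho'L)=O(e^{-\rho^2L})$.
\end{lemma}
\begin{proof}
Let $\theta$ be a unit vector. Given the past, the expectation of $e^{\rho\ip{\theta}{X_t-X_{t-1}}}$ is at most $\exp(\rho^2\kappa_t^2/2+O(\kappa_t^3))$. These exponents sum to $\rho^2L+o(1)$. The maximal inequality for nonnegative supermartingales gives
\[
\PP\big(\sup_t\ip{\theta}{X_t}\ge2\rho L\big)\le e^{-\rho^2L+o(1)}.
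\]
Take a union bound over a finite set of unit vectors for which $\max_\theta\ip{\theta}{x}\ge(\rho/\rho')\Norm{x}$ for all $x$.
\end{proof}

\subsection{From equilibria to limit contracts}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By (A1), some $\lambda$ has $\lambda\cdot z(a)<0$ for all $a\ne a^*$. By \eqref{eq:occ}, the sum $\mu=\sum_{a\ne a^*}\mu_a$ therefore has $\E\mu=O(\eps)$.

\emph{The measures.} Put $\hat\theta=X_\infty/(2L)$. On the closed ball of radius $2$, define
\[
\nu_a^\delta(\cdot)=\eps^{-1}\,\E\big[\mu_a\ind{\hat\theta\in\cdot}\big].
\]
These measures have bounded mass, so along a subsequence they converge weakly to measures $\nu_a$. By Lemma~\ref{lem:tail}, $\PP(\Norm{\hat\theta}\ge\rho')=o(\eps)$ for each $\rho'>1$. Since $\mu_a\le1$, it follows that $\nu_a$ is supported on $\Ball$ and that $\E\mu_a/\eps\to\nu_a(\Ball)$. Thus $\nu$ has value $x$. It remains to prove \eqref{eq:IC}.

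\emph{The deviation.} Fix $i$ and $s$. When told to play $a_i^*$ in period $t$, let $i$ instead play each $b\neq a_i^*$ with probability $q_{t,b}=s_b\kappa_t/(2L)=o(1)$, independently across periods. Otherwise he obeys. Let $Q$ be the resulting law of recommendations and signals. Its density with respect to the obedient law is $\Lambda=\prod_t(1+\zeta_t)$, where
\[
\zeta_t=\ind{a_{t,i}=a_i^*}\sum_bq_{t,b}\Big(\frac{p(y_t\mid b,a_{t,-i})}{p(y_t\mid a_t)}-1\Big).
\]
Under obedience, the $\zeta_t$ are martingale differences with $|\zeta_t|=O(\kappa_t/L)$. These bounds are summable, and their squares sum to $O(1/L)$. With $M=\sum_t\zeta_t$, we get $\Lambda=e^{M+O(1/L)}$. Hoeffding's lemma gives $\E e^{LM}\le e^{O(L)}$. By H\"older's inequality, every random variable $f\in[0,1]$ satisfies
\[
\E_Qf\le(\E\Lambda^L)^{1/L}(\E f)^{1-1/L}=O\big((\E f)^{1-1/L}\big).
\]
Since $\eps^{-1/L}=O(1)$, a bound of $O(\eps)$ or $o(\eps)$ on $\E f$ implies the same bound on $\E_Qf$.

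\emph{Its effect on the tests.} We have $M=\ip{\hat\theta}{\xi_i(s)}+M'$, where $M'=\sum_t\zeta_t\ind{a_t\ne a^*}$. Each $\zeta_t$ has mean zero given the past and $a_t$, so the terms of $M'$ are orthogonal. Hence
\[
\E M'^2=O\Big(\frac{\kappa_0^2}{L^2}\sum_t\delta^t\,\PP(a_t\ne a^*)\Big)=O\Big(\frac{\kappa_0^2\,\E\mu}{L^2(1-\delta)}\Big)=O(\eps/L).
\]
The event that $|M'|>L^{-1/4}$ or $\Norm{\hat\theta}>2$ therefore has probability $o(\eps)$ under obedience, and so also under $Q$. Outside this event, $\Lambda=(1+o(1))e^{\ip{\hat\theta}{\xi_i(s)}}$ uniformly. It follows that
\begin{equation}\label{eq:Qmu}
\E_Q\mu_a/\eps\ \to\ \int e^{\ip{\theta}{\xi_i(s)}}\,d\nu_a(\theta).
\end{equation}

\emph{Its payoff.} The deviator receives $v_i^*+\sum_az_i(a)\E_Q\mu_a$, plus the direct gain from changing his actions. Changing to $b$ gains $g_{i,b}$ whenever $a_t=a^*$, so the direct gain is
\[
\sum_t\eps\kappa_t\sum_bq_{t,b}\,g_{i,b}+O\Big(\frac{\kappa_0}{L}\,\E_Q\mu\Big)=\eps g_i(s)+o(\eps).
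\]
The total cannot exceed $v_i$. Subtract \eqref{eq:occ}, divide by $\eps$, and use \eqref{eq:Qmu} to obtain \eqref{eq:IC}.
\end{proof}

\subsection{Making a limit contract finite and strict}

By (A2) and separation, for each $i$ there is $\vartheta_i\in\cH$ with $\Norm{\vartheta_i}\le1/2$ and $\ip{\vartheta_i}{\xi_{i,b}}>0$ for all $b\ne a_i^*$. In particular,
\begin{equation}\label{eq:detect}
|s|=O(\Norm{\xi_i(s)})\qquad\text{uniformly in }s\ge0.
\end{equation}
Let $\cC$ be the convex cone generated by the vectors $z(a)$. A finite list of pairs $(\theta_k,z^k)\in\Ball\times\cC$ defines a limit contract: write each $z^k$ as a nonnegative combination of the $z(a)$, and place the coefficients as atoms at $\theta_k$. Its value is $\sum_kz^k$, and the left side of \eqref{eq:IC} is
\[
G_i(s)=\sum_kz_i^k\big(e^{\ip{\theta_k}{\xi_i(s)}}-1\big)+g_i(s).
\]
By (A3), we can fix $z^0$ in the interior of $\cC$ with all coordinates negative.

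\begin{lemma}[Strict contracts]\label{lem:strict}
The set $K$ is nonempty. Every $x\in K$ is a limit of values of finite lists that have all $\Norm{\theta_k}<1$ and satisfy the following, for some $c,S>0$ and every $i$:
\begin{itemize}
\item[(a)] $G_i(s)\le-c|s|$ for all $s\ge0$.
\item[(b)] $\sum_kz_i^ke^{\ip{\theta_k}{D}}\le-c\sum_ke^{\ip{\theta_k}{D}}\le-ce^{0.9\Norm{D}}$ for all $D\in\cH$ with $\Norm{D}\ge S$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $\beta>0$ such that $z^0-\beta\mathbf e_j\in\cC$ for each coordinate vector $\mathbf e_j$. The \emph{base list} consists of $(\vartheta_j,z^0-\beta\mathbf e_j)$ and $(-\vartheta_j,z^0)$ for all players $j$. With $D=\xi_i(s)$, its contribution to $G_i(s)$ is
\[
z_i^0\sum_j\big(2\cosh\ip{\vartheta_j}{D}-2\big)-\beta\big(e^{\ip{\vartheta_i}{D}}-1\big)\le-\beta\ip{\vartheta_i}{D}\le-c_0|s|
\]
for some $c_0>0$. Multiplying its payoff vectors by a large constant gives an incentive compatible contract, so $K\ne\emptyset$.

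Now let $\nu$ be incentive compatible with value $x$, and fix $0.9<\rho<\rho'<1$. We modify $\nu$ in three steps.

First, replace each $\nu_a$ by $1/\rho$ times its image under $\theta\mapsto\rho\theta$. The new constraint at $s$ is $1/\rho$ times the old constraint at $\rho s$, so \eqref{eq:IC} still holds.

Second, choose a finite set $\mathcal N=-\mathcal N$ in the open unit ball with $\max_{\theta\in\mathcal N}\ip{\theta}{D}\ge\rho'\Norm{D}$ for all $D$. Add the pairs $(\theta,\eta z^0)$ for $\theta\in\mathcal N$, and the base list with its payoff vectors multiplied by $\eta>0$. By symmetry, the pairs from $\mathcal N$ contribute at most zero to \eqref{eq:IC}. Its left side is now at most $-\eta c_0|s|$. The value is arbitrarily close to $x$ if we take $\rho$ close to $1$ and then $\eta$ small.

Third, round the measures from the first step to finitely many points of $\rho\Ball$, moving each point by at most $h$. This leaves the value unchanged. All terms other than those from $\mathcal N$ have total weight bounded independently of $h$, and so contribute $O(e^{\rho\Norm D})$ to $\sum_kz_i^ke^{\ip{\theta_k}{D}}$. The terms from $\mathcal N$ contribute at most $-\eta|z_i^0|e^{\rho'\Norm D}$. By \eqref{eq:detect}, there is $S_0$, independent of $h$, such that $G_i(s)\le-|s|$ whenever $\Norm{\xi_i(s)}\ge S_0$. For the remaining $s$, rounding changes $G_i(s)$ by $O(h|s|)$. So (a) holds for small $h$.

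With $h$ fixed, the list is finite, and the terms from $\mathcal N$ dominate both sums in (b) as $\Norm D\to\infty$. This gives (b).
\end{proof}

\subsection{Tests with exponential response}

Let $T$ be the least integer with $\delta^T\le1/L$. Then $\delta^T\sim1/L$ and $\frac12\sum_{t<T}\kappa_t^2=L-o(1)$. Suppose that $a^*$ is recommended in all periods $t<T$, and write $X=X_{T-1}$. A \emph{plan} for player $i$ is a deterministic sequence $(b_t)_{t<T}$ of actions, while the others obey. Its intensities are $s_b=\sum_{t:b_t=b}\kappa_t$ for $b\ne a_i^*$, and its \emph{drift} is $D=\E X=\xi_i(s)$. We write $\E_0$ for expectation under the obedient plan.

For fixed $\theta$ and $\gamma$ with $\Norm\theta^2<\gamma<1$, define
\[
\phi_\theta(x)=\frac{\eps}{(1-\gamma)^{d/2}}\exp\Big(\frac{L\Norm\theta^2}{\gamma}-\frac{\Norm{x-2L\theta/\gamma}^2}{2V}\Big),\qquad V=\frac{2L(1-\gamma)}{\gamma}.
\]
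Since $\Norm\theta^2<\gamma$, both $\phi_\theta$ and its Hessian are uniformly bounded by $\eps^{\Omega(1)}$.

\begin{lemma}[Power of the tests]\label{lem:bump}
Uniformly over plans with $\Norm D\le3L$,
\begin{equation}\label{eq:power}
\E\phi_\theta(X)=(1+o(1))\,\eps\exp\Big(\ip{\theta}{D}-\frac{\gamma\Norm D^2}{4L}\Big).
\end{equation}
For each fixed $S$, uniformly over plans with $\Norm D\le S$,
\begin{equation}\label{eq:local}
\E\phi_\theta(X)-\E_0\phi_\theta(X)=\eps\big(e^{\ip{\theta}{D}}-1+o(1)|s|\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\eta\in\cH$ be bounded. An obedient period adds $\kappa_t^2\Norm\eta^2/2+O(\kappa_t^3)$ to $\ln\E e^{\ip{\eta}{X}}$. A period with deviation $b$ adds $\kappa_t\ip{\eta}{\xi_{i,b}}+O(\kappa_t^2)$. By \eqref{eq:detect}, $|s|=O(L)$, so $\kappa_0(L+|s|)=o(1)$. Therefore, uniformly,
\begin{equation}\label{eq:mgf}
\ln\E e^{\ip{\eta}{X}}=\ip{\eta}{D}+L\Norm\eta^2+o(1).
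\end{equation}
This remains true if one obedient period is omitted from $X$.

Take $\eta=\theta-\gamma D/(2L)$, $x_0=D+2L\eta$ and $W=(X-x_0)/\sqrt{2L}$. Let $\tilde\E$ denote expectation after tilting by $e^{\ip{\eta}{X}}$. By \eqref{eq:mgf}, $\tilde\E e^{\ip{h}{W}}\to e^{\Norm h^2/2}$ for every $h\in\cH$. So under the tilt, $W$ converges to a standard Gaussian, along every sequence of admissible plans. Since $2L\theta/\gamma-x_0=V\eta$, we have
\[
\phi_\theta(x)=\phi_\theta(x_0)\exp\Big(\ip{\eta}{x-x_0}-\frac{\Norm{x-x_0}^2}{2V}\Big).
\]
Using \eqref{eq:mgf} again,
\[
\E\phi_\theta(X)=\phi_\theta(x_0)\,e^{-L\Norm\eta^2+o(1)}\;\tilde\E\exp\Big(-\frac{\gamma\Norm W^2}{2(1-\gamma)}\Big).
\]
The last expectation tends to $(1-\gamma)^{d/2}$. The right side is thus $(1+o(1))\eps\exp\big(\frac L\gamma(\Norm\theta^2-\Norm\eta^2)\big)$, which is \eqref{eq:power}.

Next, $\nabla\phi_\theta(X)=\phi_\theta(X)(\eta-\sqrt{2L}\,W/V)$, and $W\exp(-\gamma\Norm W^2/(2-2\gamma))$ is bounded. For bounded $D$, the same computation gives
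\begin{equation}\label{eq:grad}
\E\nabla\phi_\theta(X)=\eps\big(e^{\ip{\theta}{D}}\theta+o(1)\big).
\end{equation}
To prove \eqref{eq:local}, start from obedience and introduce the plan's deviations one at a time. By \eqref{eq:detect}, all intermediate drifts $D'$ are bounded. Consider changing period $t$ to $b$, and expand $\phi_\theta$ around the sum of the other periods. The Taylor remainder is at most $\kappa_t^2\eps^{\Omega(1)}=o(\eps\kappa_t)$. By \eqref{eq:grad}, the expectation changes by
\[
\eps\kappa_t\big(e^{\ip{\theta}{D'}}\ip{\theta}{\xi_{i,b}}+o(1)\big)=\eps\big(e^{\ip{\theta}{D'+\kappa_t\xi_{i,b}}}-e^{\ip{\theta}{D'}}+o(\kappa_t)\big).
\]
Summing over the changes gives \eqref{eq:local}.
\end{proof}

\subsection{From limit contracts to equilibria}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By a diagonal argument, it suffices to attain the value of a list from Lemma~\ref{lem:strict}, indexed by $k\ge1$. Fix $\gamma$ with $\max_k\Norm{\theta_k}^2<\gamma<1$, and write $\phi_k=\phi_{\theta_k}$. By (A3), for a small fixed $\alpha>0$ there are $w^k\in E(\delta)$ with $w^k\to v^*+\alpha z^k$, for all $k\geq 0$.

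\emph{The rule.} A block recommends $a^*$ for $T$ periods. If $\Norm{X_t}\ge2.9L$ after some period of the block, an \emph{alarm} fires, and the mediator switches at once to an equilibrium with payoff $w^0$. Otherwise, at the end of the block, it switches to an equilibrium with payoff $w^k$ with probability $\phi_k(X)/(\alpha\delta^T)$, for each $k\geq1$. These probabilities are uniformly $o(1)$. With the remaining probability it starts a new block, resetting the clock and the evidence. Let $v$ be the payoff under obedience.

We may let the players observe switches and restarts, since this only enlarges their sets of deviations. After a switch, obedience is optimal. Within a block, a player learns only that the block is still running, so his pure strategies are plans. By induction over blocks and discounting, it suffices to show that no plan is profitable when it is followed by obedience.

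Let $U$ be player $i$'s payoff from such a plan. Let $\bar U$ be his payoff if the alarm is disabled in the first block. Then
\begin{equation}\label{eq:Ubar}
\bar U=(1-\delta^T)v_i^*+\delta^Tv_i+\eps g_i(s)+\sum_{k\ge1}\hat z_i^k\,\E\phi_k(X),\qquad \hat z^k=\frac{w^k-v}{\alpha}.
\end{equation}
Let $\bar U_0$ be this quantity for the obedient plan.

\emph{The payoff.} By Lemma~\ref{lem:tail} with $\rho=1.44$ and $\rho'=1.45$, a false alarm has probability $O(\eps^{2.05})$. Hence
\begin{equation}\label{eq:alarm}
v_i=\bar U_0+O(\eps^{2.05}).
\end{equation}
By \eqref{eq:power}, $\E_0\phi_k(X)=(1+o(1))\eps$. Substituting into \eqref{eq:Ubar} and \eqref{eq:alarm} first shows that $v-v^*=O(\eps)$. It follows that $\hat z^k\to z^k$, and then that $(v-v^*)/\eps\to\sum_{k\ge1}z^k$, as required.

\emph{Plans with $\Norm D\le3L$.} We claim that $\bar U-\bar U_0\le-\Omega(\eps|s|)$. First suppose $\Norm D\ge S$. Since $\gamma\Norm D^2/(4L)\le0.75\Norm D$, Eq.~\eqref{eq:power} and Lemma~\ref{lem:strict}(b) give
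\[
\bar U-\bar U_0\le\eps\Big(-\frac c2e^{0.15\Norm D}+O(1+|s|)\Big).
\]
By \eqref{eq:detect}, this proves the claim once $S$ is a large enough constant. For $\Norm D\le S$, Eq.~\eqref{eq:local} gives $\bar U-\bar U_0=\eps(G_i(s)+o(1)|s|)$, and the claim follows from Lemma~\ref{lem:strict}(a).

The alarm can only hurt such a plan. Indeed, the plan changes flow payoffs by at most $O(\eps L)=o(\delta^T)$ in total. On a signal path where the alarm fires, the player receives at most $v_i^*-\Omega(\delta^T)$, since $z_i^0<0$. On the same path with the alarm disabled, he receives $v_i^*+o(\delta^T)$. Thus $U\le\bar U$.

A plan that deviates at least once has $|s|\ge\kappa_0\delta^T=\Omega(\eps)$. By \eqref{eq:alarm},
\[
U\le v_i+O(\eps^{2.05})-\Omega(\eps^2)<v_i.
\]

\emph{Plans with $\Norm D>3L$.} Let $t$ be the first period with $\Norm{\E X_t}>3L$. Then $\Norm{\E X_t}\le3L+o(1)$, so by \eqref{eq:detect} the deviations up to $t$ change flow payoffs by $O(\eps L)$. By Hoeffding's inequality, $\Norm{X_t-\E X_t}\le0.1L$ with probability $1-e^{-\Omega(L)}$. In that case the alarm has fired by period $t$. Therefore
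\[
U\le v_i^*+O(\eps L)-\Omega(1/L)+e^{-\Omega(L)}<v_i .
\]
All estimates are uniform over plans, so $v\in E(\delta)$ for all large $\delta$.
\end{proof}

\begin{proof}[Proof of the last assertion of Theorem~\ref{thm:main}]
Part (ii) bounds the limit superior of the loss divided by $\eps$ by $\inf_{x\in K}(-\lambda\cdot x)$, which is finite. On $\cC$ we have $\Norm x=O(-\lambda\cdot x)$. So for nearly optimal $v(\delta)$, the points $(v(\delta)-v^*)/\eps$ are bounded, and by (i) their limit points lie in $K$. This gives the matching lower bound, and shows that the infimum is attained. Finally, $C_\lambda=0$ exactly when $\nu=0$ satisfies \eqref{eq:IC}, that is, when all $g_{i,b}\le0$.
\end{proof}

\section{Closed forms -- deferred proofs}\label{app:closed}

\begin{proof}[Proof of Corollary~\ref{cor:fire}]
Treat dismissal as the only off-target outcome, with $z=-r$ and $\mu=\delta^\tau$. The proof of Theorem~\ref{thm:main}(i) applies, with $\zeta_t=0$ after dismissal. Lemma~\ref{lem:strict} applies with $\cC=(-\infty,0]$. In the proof of part (ii), let the alarm dismiss the agent, and let test $k$ dismiss him with probability $|z^k|\phi_k(X)/(r\delta^T)$. Then \eqref{eq:Ubar} holds with $\hat z^k=z^kv/r$, and the rest of that proof is unchanged. The constant is therefore
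\[
C=\min\Big\{r\nu(\Ball)\ :\ r\int\big(e^{\ip{\theta}{\xi(s)}}-1\big)d\nu\ge g(s)\ \text{ for all }s\ge0\Big\}.
\]
Given a feasible $\nu$, put $f=r\int\theta\,d\nu$. Then $\Norm f\le r\nu(\Ball)$, and differentiating at $s=0$ gives $\ip{f}{\xi_b}\ge g_b$ for all $b$. Conversely, given such an $f$, an atom of mass $\Norm f/r$ at $f/\Norm f$ is feasible, because $e^x-1\ge x$. So $C$ is the least norm of such an $f$.

By the minimax theorem, such an $f$ of norm at most $C'$ exists if and only if $C'\Norm{\xi(\sigma)}\ge g(\sigma)$ for every mixture $\sigma$. Finally, $\Norm{\xi(\sigma)}^2=\chi^2(p_\sigma\|p^*)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pd}]
Since $g<h$, mutual cooperation uniquely maximizes the total payoff. The independent, informative signal components give pairwise full rank at every pure profile. Hence (A1)--(A3) hold. The scores $\xi_1,\xi_2$ are orthogonal and have norm $\chi$. The vectors $z(a)$ are $(g,-h)$, $(-h,g)$ and $(-1,-1)$. Put $Z=\sqrt{g^2+h^2}$.

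Differentiate both players' constraints at $s=0$ and add them. By Cauchy--Schwarz, $2g\le\chi\sum_a\Norm{z(a)}\nu_a(\Ball)$. Each of the three vectors satisfies $-z_1(a)-z_2(a)\ge\Norm{z(a)}(h-g)/Z$. So $C_{(1,1)}\ge2g(h-g)/(\chi Z)$.

For equality, give each asymmetric profile $a$ one atom of mass $g/(\chi Z)$, at the unit vector $-(z_1(a)\xi_1+z_2(a)\xi_2)/(\chi Z)$. With $x=\chi s/Z\geq0$, the left side of either player's constraint is
\[
\frac{g}{\chi Z}\big[g(e^{-gx}-1)-h(e^{hx}-1)\big]+gs\le\frac{g}{\chi Z}\Big[-Z^2x+\frac{g^3-h^3}{2}x^2\Big]+gs\le0.\qedhere
\]
\end{proof}

\section{Private strategies -- deferred proofs}\label{app:private}

\paragraph{Rank conditions.}
Full support is immediate. The four laws of $(\omega_1,\omega_2)$ are linearly independent. So are the three laws of $\omega_1+\omega_2$, whose generating polynomials are proportional to $(1+3x)^N(3+x)^{2-N}$. For fixed efforts, the four laws of $(k_1x_1,k_2x_2)$ are linearly independent, since each $x_i$ has nonzero mean.

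Thus all $16$ signal distributions of $\Gamma_1$ are linearly independent. In $\Gamma_2$, the $12$ distributions indexed by $(N,k_1,k_2)$ are linearly independent. At any pure profile, a player's four actions give four distinct indices. At a profile with efforts $(C,D)$, the two players' actions together give seven. This proves the rank assertions of Theorem~\ref{thm:private}.

\subsection{The private equilibrium}

\begin{lemma}[A review test]\label{lem:test}
Fix $p\in\{1/8,1/4\}$. Consider $T$ independent bits, of which $m$ have mean $p+1/8$ and the rest have mean $p$. For large $T$, there is a symmetric test $\phi:\{0,1\}^T\to[0,1]$ whose expectation $\pi(m)$ satisfies $\pi(0)=O(1/\sqrt{T\ln T})$ and
\[
\pi(m)-\pi(0)\ge\frac{2m}{T}\ \ \text{for }m\le T^{3/4},\qquad 1-\pi(m)\le e^{-\Omega(\sqrt T)}\ \ \text{for }m\ge T^{3/4}.
\]
\end{lemma}
\begin{proof}
For bits $b_t$, let $Z_t=8(b_t-p)$. Each $Z_t$ has mean $0$ or $1$, variance at most $16$, and $|Z_t|\le7$. Set
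\[
\eta=\sqrt{\frac{\ln T}{128\,T}},\qquad H_m=\frac{4(1+\eta)^m}{\eta T},\qquad \Lambda=H_0\prod_t(1+\eta Z_t),\qquad\phi=\min\{1,\Lambda\}.
\]
Then $\pi(0)\le H_0$, and $\pi$ is nondecreasing.

For $m<T$, let $\Lambda'$ be $\Lambda$ with one factor of mean one omitted. We have $\E\Lambda'=H_m$ and $\E\Lambda'^2\le H_m^2(1+16\eta^2)^T\le T^{1/8}H_m^2$. When $\Lambda'\le1/2$, the truncation is inactive for both values of the omitted bit. Raising the mean of that bit therefore gives
\[
\pi(m+1)-\pi(m)\ge\eta\,\E\big[\Lambda'\ind{\Lambda'\le1/2}\big]\ge\eta\big(H_m-2T^{1/8}H_m^2\big).
\]
Let $m_0=O(\sqrt{T\ln T})$ be the first index with $H_{m_0}>T^{-1/8}/4$. For $m<m_0$, the right side is at least $\eta H_m/2=(H_{m+1}-H_m)/2$. So for $m\le m_0$,
\[
\pi(m)-\pi(0)\ge(H_m-H_0)/2\ge\eta mH_0/2=2m/T.
\]
For $m_0\le m\le T^{3/4}$, monotonicity gives $\pi(m)-\pi(0)\ge\Omega(T^{-1/8})\ge2m/T$.

For $m\ge T^{3/4}$, Hoeffding's inequality gives $\sum_tZ_t\ge T^{3/4}/2$ with probability $1-e^{-\Omega(\sqrt T)}$. In that case $\ln\Lambda\ge\ln H_0+\eta T^{3/4}/2-49\eta^2T>0$, and so $\phi=1$.
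\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private}(i)]
Use blocks of length $T=\lfloor1/(4(1-\delta))\rfloor$, and put $\beta=\delta^T$. Then $\beta\ge3/4$ and $1-\beta\ge(1-\delta)T/2$. Defecting in a set $J$ of $m$ periods of a block gains $q(J)=(1-\delta)\sum_{t\in J}\delta^t$, whatever the opponent does.

For either test of Lemma~\ref{lem:test}, put $c=(1-\beta)/(\pi(T)-\pi(0))$. We claim that
\begin{equation}\label{eq:block}
c\,(\pi(m)-\pi(0))\ge q(J),\quad\text{with equality for }m\in\{0,T\}.
\end{equation}
The equalities hold by the definition of $c$. For $m\le T^{3/4}$, the left side is at least $2(1-\beta)m/T\ge(1-\delta)m\ge q(J)$. For $T^{3/4}<m<T$, it is at least $1-\beta-e^{-\Omega(\sqrt T)}$, whereas $q(J)\le1-\beta-(1-\delta)\beta$.

Use the subscript $G$ for $p=1/8$ and $B$ for $p=1/4$. Define
\[
v_G=1-\frac{c_G\pi_G(0)}{1-\beta},\qquad v_B=\frac{c_B(1-\pi_B(T))}{1-\beta},\qquad\Delta=v_G-v_B.
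\]
Then $v_G=1-O(\eps)$ and $\Delta\to1$.

\emph{Strategies.} Each player $j$ has a private state, initially $G$. He plays $C$ throughout a block in state $G$, and $D$ throughout a block in state $B$. In each period he draws a fresh uniform key, and recovers the bit $\ind{x_j=-1}$ from the public signal. This bit has mean $(3-N)/8$. At the end of the block he applies the test of his state to these bits. He moves from $G$ to $B$ with probability $c_G\phi_G/(\beta\Delta)$, and from $B$ to $G$ with probability $c_B(1-\phi_B)/(\beta\Delta)$. Both probabilities are at most $1/3+o(1)$.

\emph{Incentives.} Suppose that player $i$ is told $j$'s state at the start of each block. The public sign $k_jx_j$ is uniform, and independent of $x_j$ and of $i$'s other information in the block. So, conditional on everything $i$ sees and does in the block, $j$'s bits are distributed as in Lemma~\ref{lem:test}, with $m$ the number of $i$'s defections. Assign $i$ the continuation value $v_G$ or $v_B$, according to $j$'s next state. By \eqref{eq:block}, his payoff against state $G$ is
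\[
(1-\beta)+q(J)+\beta v_G-c_G\pi_G(m)\le v_G,
\]
and against state $B$ it is
\[
-(1-\beta)+q(J)+\beta v_B+c_B(1-\pi_B(m))\le v_B.
\]
Both bounds are attained by constant $C$ and by constant $D$, with any keys. Iterating over blocks, no strategy earns more than $v_G$, and the prescribed strategy earns $v_G$ without using the extra information. The profile is therefore a Nash equilibrium with loss $O(\eps)$.

By full support, a player leaves the equilibrium path only through his own deviation. Replacing his behavior at such histories by a best response gives a sequential equilibrium with the same outcome; this is the standard argument of \cite{Sekiguchi}.

\emph{Lower bound.} Consider the blind game with actions $\{C,D\}$ and signal $(\omega_1,\omega_2,x_1,x_2)$. Its mediator can simulate any Nash equilibrium of $\Gamma_1$ or $\Gamma_2$, generating the keys itself. In this game, $(C,C)$ satisfies (A1) and is not a stage Nash equilibrium, so $0\notin K$. By Theorem~\ref{thm:main}(i), the loss cannot be $o(\eps)$ along any sequence.
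\end{proof}

\subsection{The loss of public equilibria}

\begin{proof}[Proof of Theorem~\ref{thm:private}(ii)]
Let $v^*=(1,1)$. If player $i$ defects with probability $\sigma_i$, the stage payoff is $v^*+\sigma_1(1,-2)+\sigma_2(-2,1)$, and its loss is $\sigma_1+\sigma_2$. Hence $\Norm{v-v^*}\le\sqrt5\,\ell(v)$ for all feasible $v$.

Let $\mathcal P$ be the set of PPE payoffs, allowing public randomization. It is compact and convex, and each of its extreme points is generated by a mixed profile enforced by continuation payoffs in $\mathcal P$ \cite{APS,FLM}. Fix any $R>\min_{\mathcal P}\ell$. It suffices to bound $R$ from below, and we may assume that $R$ is smaller than a suitable absolute constant. All implied constants below are absolute.

\emph{An extremal equilibrium.} Put
\[
\Psi(v)=\tfrac15\sqrt{R^2+\Norm{v-v^*}^2},\qquad\Phi=\ell-\Psi .
\]
The function $\Phi$ is concave, so it attains its minimum over $\mathcal P$ at an extreme point $v$. Write
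\[
v=(1-\delta)u(\alpha)+\delta\sum_yp(y\mid\alpha)w(y),
\]
where $w(y)\in\mathcal P$ enforces the mixed profile $\alpha$. Let $\sigma_1,\sigma_2$ be the defection probabilities under $\alpha$, and $\sigma=\sigma_1+\sigma_2$. Since $R\ge\Phi(v)\ge(1-1/\sqrt5)\ell(v)-R/5$, we have $\ell(v)\le3R$ and $\Norm{v-v^*}\le7R$.

Let $\lambda=(1,1)+\nabla\Psi(v)$, noting that $\Norm{\nabla\Psi}\le1/5$. Let $\mathcal D(w)=\Psi(w)-\Psi(v)-\nabla\Psi(v)\cdot(w-v)$. Convexity of $\Psi$ and the inequality $\Phi(w(y))\ge\Phi(v)$ give
\[
0\le\mathcal D(w(y))\le\lambda\cdot(v-w(y))\qquad\text{for every }y.
\]
The expectation of the right side is
\[
\frac{1-\delta}{\delta}\,\lambda\cdot(u(\alpha)-v)\le\frac{1-\delta}{\delta}\Big(5R-\frac\sigma2\Big).
\]
Thus $\sigma\le10R$. By full support, for every $y$,
\begin{equation}\label{eq:normal}
0\le\mathcal D(w(y))\le\lambda\cdot(v-w(y))=O((1-\delta)R).
\end{equation}
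Within distance $R$ of $v$, the least eigenvalue of the Hessian of $\Psi$ is $\Omega(1/R)$. So $\mathcal D(w)=\Omega(\Norm{w-v}^2/R)$ in this ball, and by convexity $\mathcal D(w)=\Omega(R)$ outside it. For $\delta$ near one, \eqref{eq:normal} now implies
\begin{equation}\label{eq:tangent}
\Norm{w(y)-v}=O(R\sqrt{1-\delta})\qquad\text{for every }y.
\end{equation}

\emph{Incentives.} Let player $i$ switch to $D$ while keeping his distribution of keys, and let $p_i$ be the resulting signal distribution. His stage gain is $1-\sigma_i\ge1/2$, so
\begin{equation}\label{eq:ppeIC}
\frac{1-\delta}{2}\le\sum_y\big(p(y\mid\alpha)-p_i(y)\big)\big(w_i(y)-v_i\big).
\end{equation}
Together with \eqref{eq:tangent}, this gives $R=\Omega((1-\delta)^{1/2})$ in both games.

In $\Gamma_2$, the signal depends on efforts only through $N$. Under either deviation, $N=1$ except with probability at most $\sigma$, and the joint law of the keys is the same. Hence $\Norm{p_1-p_2}_1=O(\sigma)=O(R)$. Multiply \eqref{eq:ppeIC} by $\lambda_i\ge4/5$ and add over $i$:
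\[
\tfrac45(1-\delta)\le\sum_y\big(p(y\mid\alpha)-p_1(y)\big)\,\lambda\cdot(w(y)-v)+\lambda_2\sum_y\big(p_1(y)-p_2(y)\big)\big(w_2(y)-v_2\big).
\]
By \eqref{eq:normal} and \eqref{eq:tangent}, the right side is $O((1-\delta)R)+O(R^2\sqrt{1-\delta})$. Since $R$ is small, the first term is at most half of the left side. Therefore $R=\Omega((1-\delta)^{1/4})$.
\end{proof}

\end{document}
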